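# Bounded Delay Coherence for Any Number of Targets in Widely Separated MIMO Radar With Random Phase Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the coherence of the data matrix of a widely separated multiple-input-multiple-output (WS-MIMO) radar that uses matrix completion. For a typical phase code of length $N$, the bound of Sun, Hu, Mishra and Petropulu on the delay subspace covers about $N^{1/3}$ targets. We remove the restriction on the number of targets $K$. With probability at least $1-N^{-4}$, a random phase-shift-keyed code has delay coherence $O(1+L/N)$, simultaneously for all $K$, all delay spreads $L$ and all target ranges. This includes a regime in which the Gram matrix of the echoes is provably ill conditioned. We also find the sharp constant. The worst-case coherence divided by $1+L/N$ tends to $1$ when $K\ll N/(\log N\log\log N)$. When $N/\log N\ll K\ll N$, it tends to $2$ for binary codes, $3/2$ for quadriphase codes and $1+4/\pi^2$ for uniform phases.

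## I. Introduction

Matrix completion (MC) lets a radar receiver forward only a random part of its samples to a fusion center. The number of samples required depends on the coherence of the singular subspaces of the data matrix [2]. For real matrices, the optimal form of this dependence was established recently [3], [4]. Coherence bounds for colocated MIMO radar were given in [5], [6].

Sun, Hu, Mishra and Petropulu [1] treated the widely separated case. There, one singular subspace $U$ is spanned by Doppler steering vectors. The other, $V$, is spanned, up to conjugation, by $K$ copies of a unimodular code of length $N$ with delays $l_1,\dots,l_K\in\{0,\dots,L\}$. Their main result [1, Theorem 4] gives

$$
\mu(V)\le\frac{N+L}{N-\sqrt{(K-1)\sum_{i\ne j}|\gamma(l_i-l_j)|^2}} \tag{1}
$$

when the denominator is positive, where $\gamma$ is the aperiodic autocorrelation. Without sidelobes, the right side equals $1+L/N$. A random code has $\mathbb E|\gamma(l)|^2=N-|l|$ for $0<|l|<N$. For substantially overlapping echoes, the quantity under the root therefore has mean of order $K^3N$, which reaches $N^2$ at $K\asymp N^{1/3}$.

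The proof of (1) starts from

$$
\mu(V)\le (N+L)/\lambda_{\min}(\mathbf\Phi), \tag{2}
$$

where $\mathbf\Phi$ is the Gram matrix of the delayed codes. Two lines of work give better estimates of such eigenvalues. Restricted isometry theorems for random convolutions reach sparsity of order $N/\log^4N$ [7], [8]. Alternatively, $\lambda_{\min}(\mathbf\Phi)$ is at least the minimum of the power spectrum of the code. Hence (2) works for every $K$ with the flat codes of [9] and the ultraflat codes of [10], [11]. These are special constructions, and they say nothing about a typical code.

In this paper, we prove that $\mu(V)=O(1+L/N)$ for almost every code, uniformly over all target scenes. This cannot be deduced from (2), because we also show that $\lambda_{\min}(\mathbf\Phi)$ can be $o(N)$ once $K\gg N/\log N$. The ill conditioning does raise the worst-case coherence. For $K\ll N$, however, it does so only by a factor that depends on the alphabet, and we compute that factor exactly.

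Some ingredients come from earlier work. Lemma 3 uses the $p$-norm perceptron [12] and Zhang's method of turning mistake bounds into covering numbers [13]. Its choice of $p$ follows work on proportional subsets of orthonormal systems [14], [15], where a logarithmic obstruction due to Bourgain is also recorded. Burstein, Iosevich and Krause [16], [17] developed related online-compression arguments for Fourier sampling and reached the sparsity $N/(\log N\log\log N)$. Part (c) of our theorem is of that type and is included for comparison. Our contribution is parts (a) and (b), which hold beyond the range of restricted isometry.

Section II describes the model. Section III states and proves the main theorem, and Section IV summarizes.

*Notation.* We write $e(t)=\exp(2\pi\mathrm it)$ and $\langle x,y\rangle=\sum_jx_j\bar y_j$, and $\|\cdot\|$ is the Euclidean norm. A vector is $K$-sparse if it has at most $K$ nonzero entries. For $x\in\mathbb C^N$, we put $\hat x_m=\sum_jx_je(-mj/N)$ and $\operatorname{av}(x)=N^{-1}\sum_mx_m$, so that $\|x\|^2=\operatorname{av}(|\hat x|^2)$. Products and scalar functions of vectors are taken entrywise. The letter $C$ denotes absolute constants that may change from line to line, and $a\ll b$ means $a/b\to0$.

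## II. System Model

### A. Receive Data Matrix

We use the model of [1] for one transmit-receive pair and omit its subscripts. The code $s=(s_0,\dots,s_{N-1})$ is extended by zero to $\mathbb Z$. Target $k$ has reflectivity $\beta_k$, delay $l_k\in\{0,\dots,L\}$ and normalized Doppler frequency $\nu_k\in\mathbb R/\mathbb Z$. Over $Q$ pulses, the noise-free data are

$$
[\mathbf Z]_{q,i}=\sum_{k=1}^K\beta_k\,e(q\nu_k)\,s_{i-l_k},\qquad 0\le q<Q,\quad 0\le i<N+L .
$$

Thus $\mathbf Z=\mathbf D\operatorname{diag}(\beta)\mathbf\Gamma$, with $[\mathbf D]_{q,k}=e(q\nu_k)$ and $[\mathbf\Gamma]_{k,i}=s_{i-l_k}$.

### B. Operating Conditions

**C1** "Distinct targets": As in the proof of [1, Theorem 4], the delays are distinct, the Doppler frequencies are distinct, all $\beta_k\neq0$, and $K\le Q$. Then $\mathbf Z$ has rank $K$, and its singular subspaces $U$ and $V$ are the ranges of $\mathbf D$ and $\mathbf\Gamma^H$.

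**C2** "Random phase code": The chips $s_j$ are independent and uniform on $\mathcal A_M$. This is the set of $M$-th roots of unity for $2\le M<\infty$, and the unit circle for $M=\infty$.

The alphabet enters through the constant

$$
\eta_M=\sup_A\frac{\big|\mathbb E[s_0\mathbf 1_{\{s_0\in A\}}]\big|^2}{p(1-p)},\qquad p=\mathbb P(s_0\in A)\in(0,1). \tag{3}
$$

For given $p$, the modulus is largest when $A$ is an arc. It then equals $\sin(\pi p)/(M\sin(\pi/M))$, with denominator $\pi$ if $M=\infty$. The product formula for the cosine shows that $\sin^2(\pi p)/(p(1-p))$ decreases with $|p-\frac12|$. So the supremum is attained with $p\in[\frac12,\frac23]$, and

$$
\eta_M=\frac{4}{M^2\sin^2\frac{\pi}{M}}\ \ (M\text{ even}),\qquad
\eta_M=\frac{1}{(M^2-1)\sin^2\frac{\pi}{2M}}\ \ (M\text{ odd}),\qquad
\eta_\infty=\frac4{\pi^2}.
$$

In particular, $\eta_2=1$, $\eta_3=\eta_4=\frac12$, and $4/\pi^2\le\eta_M\le1$ for all $M$.

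### C. Coherence

A $K$-dimensional subspace $W\subset\mathbb C^n$ has coherence

$$
\mu(W)=\frac nK\max_i\ \sup_{0\ne w\in W}\frac{|w_i|^2}{\|w\|^2}\ \ge 1 .
$$

The recovery conditions **A0** and **A1** of [1], [2] hold with any $\mu_0\ge\max\{\mu(U),\mu(V)\}$ and $\mu_1=\sqrt K\mu_0$.

Let $\rho_s(K)$ be the supremum of $\mu(V)/(1+L/N)$ over all $L$ and all sets of $K$ delays. Put $(s\star x)_l=\sum_js_{j+l}\bar x_j$. Reflecting, translating and conjugating the coefficient vector gives

$$
\rho_s(K)=\frac NK\,\sup_x\frac{|\langle s,x\rangle|^2}{\|s\star x\|^2}, \tag{4}
$$

where $x$ ranges over the nonzero $K$-sparse sequences on $\mathbb Z$. Every code satisfies

$$
\frac N{N+K-1}\le\rho_s(K)\le\frac NK . \tag{5}
$$

The lower bound is $\mu(V)\geq1$ for consecutive delays. The upper bound follows from $\langle s,x\rangle=(s\star x)_0$.

## III. Performance Analyses

### A. Coherence and Recoverability of $\mathbf Z$

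Two known probabilistic results will be used. The first is Talagrand's concentration inequality.

**Theorem 1** ([18, Theorem 2.1.13]). *Let $a\in\mathbb C^N$ have independent entries of modulus at most one. Let $F:\mathbb C^N\to\mathbb R$ be convex and $\kappa$-Lipschitz. For $h\ge1$, with probability at least $1-e^{-h}$,*
$$|F(a)-\mathbb EF(a)|\le C\kappa\sqrt h .$$

It follows that $\operatorname{Var}F(a)\le C\kappa^2$. For $F\ge0$, we may therefore replace $\mathbb EF$ by $(\mathbb EF^2)^{1/2}$.

**Theorem 2** ([19]). *Let $Y_j\in\mathbb R^d$ be independent and centered, and let $\sum_jY_j$ have identity covariance. For every convex set $A$, the probability that $\sum_jY_j\in A$ differs from the standard Gaussian measure of $A$ by at most $Cd^{1/4}\sum_j\mathbb E\|Y_j\|^3$.*

The following is the main result.

**Theorem 3** (Coherence for any number of targets). *Assume* **C1** *and* **C2**.

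*(a) There is an absolute constant $C_0$ such that, with probability at least $1-N^{-4}$,*

$$
\mu(V)\le\min\Big\{1+\eta_M+C_0\Big(\frac KN\Big)^{1/40},\ \frac NK\Big\}\Big(1+\frac LN\Big) \tag{6}
$$

*simultaneously for all $K$, all $L$ and all delay sets. In particular, $\mu(V)\le(2+C_0)(1+L/N)$.*

*In the next two parts, $M$ is fixed, $K=K(N)$ and $N\to\infty$.*

*(b) If $N/\log N\ll K\ll N$, then $\rho_s(K)\to1+\eta_M$ in probability. This limit is reached by scenes with $L\le2K$. Moreover, for $K$ consecutive delays, $\lambda_{\min}(\mathbf\Phi)/N\to0$ in probability.*

*(c) If $K\ll N/(\log N\log\log N)$, then $\rho_s(K)\to1$ in probability.*

The event in (a) depends only on the code. It therefore covers all receivers and antenna geometries, and it holds for all $M_t$ transmitters with probability at least $1-M_tN^{-4}$. Combining it with a known Doppler estimate gives the recovery conditions.

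**Corollary 4.** *Let $\xi$ be the least distance between the $\nu_k$ in $\mathbb R/\mathbb Z$, and suppose that $Q>1+1/\xi$. On the event of Theorem 3(a), $\mathbf Z$ obeys* **A0** *and* **A1** *with*

$$
\mu_0=\max\Big\{\frac Q{Q-1-1/\xi},\ \text{the right side of (6)}\Big\},\qquad\mu_1=\sqrt K\mu_0 .
$$

*Proof:* The proof of [1, Theorem 4] gives $\mu(U)\le Q/\lambda_{\min}(\mathbf D^H\mathbf D)$. By [20], $\lambda_{\min}(\mathbf D^H\mathbf D)\ge Q-1-1/\xi$. ∎

### B. Upper Bound on $\mu(V)$

The difficulty in (4) is that $\|x\|^2$ may be much larger than $\|s\star x\|^2/N$. We show that the excess is carried by far fewer than $K$ Fourier coefficients. Removing these coefficients destroys sparsity. However, outside about $K$ positions, the remainder is close to a member of a small deterministic set. This is enough to bound its correlation with the code.

Write $\alpha=K/N$ and $\eta=\eta_M$. We fix a sufficiently small absolute constant $\alpha_0$ and assume that $N$ exceeds a sufficiently large absolute constant $N_0$. We call $K$ *large* if $\log^{-2}N\le\alpha\le\alpha_0$.

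*1) Reduction to circular convolution:* For $\phi\in[0,1]$ and $x\in\mathbb C^N$, put

$$
a_j=s_je(-j\phi/N),\qquad\omega=|\hat a|^2/N,\qquad\mathcal E(x)=\operatorname{av}(\omega|\hat x|^2).
$$

The $a_j$ are independent and centered, so $\mathbb E\omega_m=1$. Let $\rho^\phi(K)$ be the least constant such that

$$
|\langle a,x\rangle|^2\le\rho^\phi(K)\,K\,\mathcal E(x)\quad\text{for all $K$-sparse }x\in\mathbb C^N .
$$

Parseval's identity and the Cauchy–Schwarz inequality give $\rho^\phi(K)\le N/K$.

**Lemma 1.** $\rho_s(K)\le\int_0^1\rho^\phi(K)\,d\phi$.

*Proof:* Let $x$ be $K$-sparse on $\mathbb Z$. Its Zak transform
$$x^\phi_j=\sum_{j'\equiv j\ (\mathrm{mod}\ N)}x_{j'}\,e(-j'\phi/N)$$
is $K$-sparse in $\mathbb C^N$. The vectors $\hat a$ and $\widehat{x^\phi}$ sample the Fourier series of $s$ and $x$ at the points $(m+\phi)/N$. Hence, with $a$ and $\mathcal E$ depending on $\phi$,

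$$
\langle s,x\rangle=\int_0^1\langle a,x^\phi\rangle\,d\phi,\qquad\|s\star x\|^2=N\int_0^1\mathcal E(x^\phi)\,d\phi .
$$

Apply Cauchy–Schwarz in $\phi$ and use (4). ∎

This eliminates $L$. In steps 2–6, $\phi$ is fixed.

*2) The code has few spectral nulls:*

**Lemma 2.** *Let $K$ be large. With probability at least $1-N^{-10}$, we have $\operatorname{av}(\omega^2)\le16$, and at most $\alpha^2N$ indices satisfy $\omega_m\le\alpha^6$.*

*Proof:* The function $a\mapsto\operatorname{av}(\omega^2)^{1/4}$ is a norm with Lipschitz constant $N^{-1/4}$, and $\mathbb E\omega_m^2\le3$. Theorem 1 with $h=11\log N$ gives the first claim.

For the second, let $b=2\alpha^3$ and

$$
\chi=(1-\sqrt\omega/b)_+=1-\sqrt\omega/b+(\sqrt\omega/b-1)_+ .
$$

The real or the imaginary part of $\hat a_m$ has variance at least $N/2$. Theorem 2 in dimension one therefore gives $\mathbb E\chi_m\le C(b+N^{-1/2})$. Both $\operatorname{av}(\sqrt\omega/b)$ and $\operatorname{av}((\sqrt\omega/b-1)_+)$ are convex and $b^{-1}N^{-1/2}$-Lipschitz in $a$. Two more applications of Theorem 1 yield

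$$
\operatorname{av}(\chi)\le C\big(b+b^{-1}\sqrt{\log N/N}\big)\le\alpha^2/2 .
$$

Finally, $\chi_m\ge\frac12$ whenever $\omega_m\le\alpha^6$. ∎

*3) A lower bound for clipped spectra:*

**Lemma 3.** *Let $1\le k\le N/8$, $R\ge N/k$, $0<\tau\le R$, $Y\ge1$ and $0<\epsilon\le\frac18$. Let $\mathcal W\subset\mathbb C^N$ be finite, nonempty and deterministic. With probability at least $1-N^{-10}$, the following holds for every $k$-sparse $y$ with $\|y\|\le Y$ and every $w\in\mathcal W$. The vector $f=\min(|\hat y+\hat w|,\tau)^2$ satisfies*

$$
\operatorname{av}(\omega f)\ge(1-5\epsilon)\operatorname{av}(f)-\frac CN\left[\frac{Y^2k\log(N/k)\log R}{\epsilon^3}+\frac{\tau^2\log(N|\mathcal W|)}\epsilon\right]. \tag{7}
$$

*Proof:* We first approximate $\hat y$ at a sequence of scales. Put $p=\log(N/k)>2$ and $\Psi(z)=\frac12\|z\|_p^2$. By Hölder's inequality, the second derivative of $\Psi$ in a direction $z'$ is at most $(p-1)\|z'\|_p^2$ away from the origin. Since $\Psi$ is continuously differentiable,

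$$
\Psi(z+z')\le\Psi(z)+\operatorname{Re}\langle\nabla\Psi(z),z'\rangle+\tfrac p2\|z'\|_p^2 . \tag{8}
$$

Also by Hölder's inequality, the potential $P(z)=\operatorname{Re}\langle y,z\rangle-\Psi(z)$ never exceeds $\frac12Y^2k^{1-2/p}$.

Let $\tau_j=2^{-j}\tau$, $t_j=\epsilon\tau_{j+1}$ and $J=\lceil2\log_2R\rceil$, so that $\tau_J^2\le k/N$. Let $b_m=(e(mi/N))_{0\le i<N}$. Starting from $z=0$, run stages $j=0,\dots,J-1$. In stage $j$, as long as some $m$ satisfies $|\langle y-\nabla\Psi(z),b_m\rangle|>t_j$, add to $z$ the vector

$$
\frac{t_j}{\sqrt2\,pN^{2/p}}\,\iota\, b_m . \tag{9}
$$

Here $\iota\in\{\pm1,\pm\mathrm i\}$ is chosen so that $\operatorname{Re}\langle y-\nabla\Psi(z),\iota b_m\rangle\ge t_j/\sqrt2$.

By (8), each step raises $P$ by at least $t_j^2/(4pN^{2/p})$. So the procedure stops, and the sum of $t_j^2$ over all steps is at most $2e^2pkY^2$. Let $z_j$ be the state after stage $j$, and let $n_j$ be the total number of steps up to then. Summing a geometric series gives

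$$
\big\|\hat y-\widehat{\nabla\Psi(z_j)}\big\|_\infty\le t_j,\qquad\sum_j\tau_j^2n_j\le C\epsilon^{-2}pkY^2 . \tag{10}
$$

Next we take a union bound over the possible states. Let $\mathcal Z_n$ be the deterministic set of sums of $n$ vectors of the form (9). There are at most $4NJ$ such vectors, and their order is irrelevant. Thus

$$
\sum_{n\ge0}|\mathcal Z_n|R^{-4n}\le(1-R^{-4})^{-4NJ}\le\exp(8NJR^{-4}).
$$

With
$$h_{j,n}=4n\log R+8NJR^{-4}+\log|\mathcal W|+10\log N+j+1,$$
it follows that $\sum_{j,n}|\mathcal Z_n||\mathcal W|e^{-h_{j,n}}\le N^{-10}$.

Define $\varphi_j(u)=\min(u_+,\tau_j)^2-\min(u_+,\tau_{j+1})^2$. This function is nondecreasing, is at most $\tau_j^2$, and vanishes for $u\le\tau_{j+1}$. For $z\in\mathcal Z_n$ and $w\in\mathcal W$, put

$$
f_j=\varphi_j\big(|\widehat{\nabla\Psi(z)}+\hat w|-t_j\big).
$$

The function $a\mapsto\operatorname{av}(\omega f_j)^{1/2}$ is a seminorm with Lipschitz constant at most $\tau_j/\sqrt N$ and second moment $\operatorname{av}(f_j)$. By Theorem 1, with probability at least $1-N^{-10}$, all choices of $j,n,z,w$ satisfy

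$$
\operatorname{av}(\omega f_j)\ge(1-\epsilon)\operatorname{av}(f_j)-\frac{C\tau_j^2h_{j,n}}{\epsilon N}. \tag{11}
$$

Now take $z=z_j$ and put $F=|\hat y+\hat w|$. By (10),

$$
\varphi_j((1-2\epsilon)F)\le\varphi_j(F-2t_j)\le f_j\le\varphi_j(F).
$$

The first inequality holds because its left side vanishes where $F\le\tau_{j+1}$, while $2t_j\le2\epsilon F$ elsewhere. Summing over $j$ gives

$$
(1-2\epsilon)^2f-\tau_J^2\le\sum_jf_j\le f .
$$

Finally, sum (11) with $n=n_j$. Using (10), $\tau_J^2\le k/N$ and $\tau^2NJR^{-4}\le Ck$, we obtain (7). ∎

*4) Quantizing the spectral peaks:* In steps 4–6, $K$ is large and $\epsilon=\alpha^{1/40}$. The point of the next lemma is that it needs no bound on $\|u\|$.

**Lemma 4.** *For each integer $d\in[\alpha^2N,K]$, there is a deterministic set $\mathcal W_d$ of vectors of norm at most $3\epsilon^{-1/2}$, with $\log|\mathcal W_d|\le Cd\log\frac1\alpha$, that has the following property. Suppose that $x$ is $K$-sparse, $\hat u$ is $d$-sparse, and $r=x-u$ has norm one. Then there are $w\in\mathcal W_d$, an index set $\mathcal T$ and a vector $r'$ such that*

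$$
|\mathcal T|\le(1+\epsilon)K,\qquad r'=w\text{ outside }\mathcal T,\qquad\|r'\|\le1,\qquad\|r-r'\|\le\alpha^4 .
$$

*Proof:* Put $t=(\epsilon K)^{-1/2}$, $\delta=\alpha^4/\sqrt{2N}$ and $\mathcal G=\delta\mathbb Z\cap[-t,t]$. For real $v$, let $\mathsf q(v)$ be the point of $\mathcal G$ between $0$ and $v$ that is closest to $v$. Apply $\mathsf q$ separately to real and imaginary parts. Define

$$
\mathcal W_d=\{-\mathsf q(u):\ \hat u\text{ is $d$-sparse},\ \|\mathsf q(u)\|\le3\epsilon^{-1/2}\}.
$$

There are at most $(eN/d)^d$ choices of $d$ frequencies. For each choice, $u$ ranges over a real space of dimension $2d$. The vector $\mathsf q(u)$ is determined by the signs of $D=2N|\mathcal G|\le8N\alpha^{-5}$ affine functions on this space. An arrangement of $D$ hyperplanes in $\mathbb R^{2d}$ has at most
$$\sum_{i\le2d}2^i\binom Di\le(eD/d)^{2d}$$
faces. Since $N/d\le\alpha^{-2}$, the cardinality bound follows.

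Given $x$ and $u$, let $w=-\mathsf q(u)$ and $\mathcal T=\operatorname{supp}x\cup\{j:|r_j|>t\}$. Then $|\mathcal T|\le(1+\epsilon)K$. Let $r'$ equal $r$ on $\mathcal T$ and $w$ elsewhere.

Outside $\mathcal T$ we have $u_j=-r_j$ and $|u_j|\le t$. Hence $|w_j|\le|r_j|$ and $|w_j-r_j|\le\sqrt2\delta$ there, which gives both bounds on $r'$. Also $\|w\|^2\le1+2t^2|\mathcal T|\le9/\epsilon$, so $w\in\mathcal W_d$. ∎

*5) Removing the spectral peaks:* Put $d_0=\lceil\alpha^2N\rceil$ and $d_{i+1}=\lceil\alpha^{-1/30}\rceil d_i$. For small $\alpha_0$, we have $d_{13}\le\alpha^{3/2}N$. For $x\in\mathbb C^N$, let $\sigma_i$ be the norm of what remains after its $d_i$ largest Fourier coefficients are deleted.

**Lemma 5.** *With probability at least $1-CN^{-10}\log N$, every $K$-sparse $x$ satisfies $\sigma_{13}^2\le(1+C\epsilon)\mathcal E(x)$.*

*Proof:* Assume the event of Lemma 2. Assume also the events of Lemma 3 with

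$$
k=2K,\qquad Y=4\epsilon^{-1/2},\qquad R=2/\alpha,\qquad\mathcal W=\mathcal W_{d_i}\quad(0\le i\le12),
$$

for every integer power of two $\tau\in[\alpha,2/\alpha]$. There are $O(\log\frac1\alpha)$ such events.

Deleting the frequencies with $\omega_m\le\alpha^6$ shows that

$$
\sigma_0^2\le\alpha^{-6}\mathcal E(x). \tag{12}
$$

We claim that

$$
\sigma_{i+1}^2\le(1-5\epsilon)^{-1}\mathcal E(x)+\sqrt\alpha\,\sigma_i^2,\qquad0\le i\le12 . \tag{13}
$$

The claim is trivial if $\sigma_i=0$, so we normalize $\sigma_i=1$. Let $u$ consist of the $d_i$ largest Fourier modes of $x$, and let $r=x-u$. Let $\tau_*$ be the $d_{i+1}$-th largest entry of $|\hat x|$. At least $d_{i+1}/2\ge\alpha^2N$ entries of $|\hat r|$ are at least $\tau_*$, so $\tau_*\le1/\alpha$.

If $\tau_*\le\alpha$, then $\sigma_{i+1}^2\le\alpha^2$ and (13) holds. Otherwise, choose a power of two $\tau\in[\tau_*,2\tau_*)$ and put $f^0=\min(|\hat r|,\tau)^2$. Then

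$$
\operatorname{av}(f^0)\ge\sigma_{i+1}^2+\frac{\tau^2d_{i+1}}{8N},\qquad\operatorname{av}(\omega f^0)\le\mathcal E(x).
$$

Take $w$ and $r'$ from Lemma 4 with $d=d_i$. The vector $y=r'-w$ is $2K$-sparse and has norm at most $Y$. For $f=\min(|\hat y+\hat w|,\tau)^2$, we have $|f-f^0|\le2\tau|\widehat{r-r'}|$. Cauchy–Schwarz and $\operatorname{av}(\omega^2)\le16$ give
$$\operatorname{av}\big((1+\omega)|f-f^0|\big)\le20\alpha^3 .$$
Since $\log N\le d_i$, inequality (7) yields

$$
\mathcal E(x)\ge(1-5\epsilon)\Big(\sigma_{i+1}^2+\frac{\tau^2d_{i+1}}{8N}\Big)-\frac{C\alpha\log^2\frac1\alpha}{\epsilon^4}-\frac{C\tau^2d_i\log\frac1\alpha}{\epsilon N}.
$$

For small $\alpha_0$, the term containing $d_{i+1}$ exceeds the last term, because $d_i/d_{i+1}\le\alpha^{1/30}$ and $\epsilon=\alpha^{1/40}$. The remaining error is at most $\frac12\sqrt\alpha$. This proves (13).

Starting from (12), thirteen applications of (13) give

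$$
\sigma_{13}^2\le\left[\frac1{(1-5\epsilon)(1-\sqrt\alpha)}+\sqrt\alpha\right]\mathcal E(x).\qquad∎
$$

*6) Correlation with the code:*

**Lemma 6.** *If $K$ is large, then $\rho^\phi(K)\le1+\eta+C\alpha^{1/40}$ with probability at least $1-N^{-9}$.*

*Proof:* For $z\in\mathbb C$, define $\psi_j(z)=\max\{-\eta,\ 1-|a_j-z|^2\}$. We first check that $\mathbb E\psi_j(z)\le0$. Let $A$ be the event that the second entry of the maximum is larger, and let $p=\mathbb P(A)$. If $0<p<1$, then

$$
\mathbb E\psi_j(z)=-\eta(1-p)+2\operatorname{Re}\big(\bar z\,\mathbb E[a_j\mathbf 1_A]\big)-p|z|^2\le-\eta(1-p)+\frac{|\mathbb E[a_j\mathbf 1_A]|^2}p\le0 .
$$

The last step is (3), which is unchanged by a rotation of the alphabet. For $p=0$ and $p=1$, the mean is $-\eta$ and $-|z|^2$, respectively.

Put $\lambda=\sqrt{(1+\eta)K}$ and fix $w\in\mathcal W_{d_{13}}$. The variables $\psi_j(\lambda w_j)$ are independent, and each ranges over an interval of length at most $4\lambda|w_j|$. By Hoeffding's inequality,

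$$
\sum_j\psi_j(\lambda w_j)\le\epsilon K \tag{14}
$$

fails with probability at most $\exp(-\epsilon^3K/144)$. Moreover,
$$\log|\mathcal W_{d_{13}}|\le CK\sqrt\alpha\log\tfrac1\alpha\le\epsilon^3K/288 .$$
So (14) holds for all $w\in\mathcal W_{d_{13}}$ with probability at least $1-N^{-10}$. Assume this event and that of Lemma 5.

Let $x$ be $K$-sparse, and write $x=u+r$, where $u$ consists of its $d_{13}$ largest Fourier modes. We claim that

$$
|\langle a,r\rangle|\le(1+2\epsilon)\lambda\|r\| . \tag{15}
$$

After multiplying $x$ by a scalar, we may assume $\|r\|=1$ and $\langle a,r\rangle\ge0$. Take $w$, $\mathcal T$ and $r'$ from Lemma 4. On $\mathcal T$ we use $1\le1+\eta+\psi_j$, and elsewhere we use $r'=w$. This gives

$$
2\lambda\operatorname{Re}\langle a,r'\rangle-\lambda^2\|r'\|^2=\sum_j\big(1-|a_j-\lambda r'_j|^2\big)\le(1+\eta)|\mathcal T|+\sum_j\psi_j(\lambda w_j)\le(1+2\epsilon)\lambda^2 .
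$$

Hence $\operatorname{Re}\langle a,r'\rangle\le(1+\epsilon)\lambda$. Also $|\langle a,r-r'\rangle|\le\alpha^4\sqrt N\le\epsilon\lambda$, which proves (15).

Cauchy–Schwarz over the $d_{13}$ frequencies of $u$ gives
$$|\langle a,u\rangle|^2\le d_{13}\,\mathcal E(x)\le\sqrt\alpha\,K\,\mathcal E(x).$$
Together with (15), $\|r\|=\sigma_{13}$ and Lemma 5, this yields $|\langle a,x\rangle|^2\le(1+\eta+C\epsilon)K\mathcal E(x)$. ∎

*7) Proof of Theorem 3(a) and (c):* Put $\Delta=\alpha\log\frac1\alpha\log N$, and suppose that $\alpha\le\alpha_0$ and that $\Delta$ is below a small absolute constant. Apply Lemma 3 with

$$
k=K,\quad Y=1,\quad R=N,\quad\tau=\sqrt K,\quad\mathcal W=\{0\},\quad\epsilon=\Delta^{1/4}.
$$

The spectrum of a $K$-sparse unit vector $x$ is not clipped at this level, so $\mathcal E(x)\ge1-C\Delta^{1/4}$. Since $|\langle a,x\rangle|^2\le K$, with probability at least $1-N^{-10}$,

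$$
\rho^\phi(K)\le1+C\Delta^{1/4}. \tag{16}
$$

If $\alpha\le\log^{-2}N$, then $\Delta\le2\log\log N/\log N$. In this case the right side of (16) is at most $1+4/\pi^2\le1+\eta$.

Combine this with Lemma 6. For each $\phi$, with probability at least $1-N^{-8}$, the bound $\rho^\phi(K)\le1+\eta+C\alpha^{1/40}$ holds for all $K\le\alpha_0N$. By Fubini's theorem and Markov's inequality, with probability at least $1-N^{-4}$, the exceptional $\phi$ have measure at most $N^{-4}$. They contribute at most $N^{-3}$ to the integral in Lemma 1.

This and (5) prove (6) for $K\le\alpha_0N$ and $N>N_0$. In all other cases, (6) follows from (5) after enlarging $C_0$.

Under the hypothesis of (c), $\Delta\to0$. The same integration applied to (16) gives $\rho_s(K)\le1+o(1)$ with probability tending to one. The matching lower bound is in (5). ∎

### C. Lower Bound on $\mu(V)$

In this subsection $M$ is fixed. Let $M_0=M$ if $M$ is finite, and $M_0=2$ otherwise. Given $n$, write $s=s'+s''$, where $s'$ contains the chips with $j<n$ and $s''$ contains the rest.

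*1) A pattern that the code nearly annihilates:*

**Lemma 7.** *Let $N/\log N\ll n\ll N$. Let $v=(v_0,\dots,v_{n-1})$, a function of $s''$, minimize $\|s''\star v\|$ over $\mathcal A_{M_0}^n$. Then $\|s''\star v\|^2/(nN)\to0$ in probability.*

*Proof:* Fix $\epsilon\in(0,1)$ and put

$$
\pi_0=\prod_{h\ge1}\big(1-e^{-\epsilon\sqrt h}\big)^2>0,\qquad H=\lceil1/(\epsilon\pi_0)\rceil .
$$

Choose a prime $B\in[\epsilon\pi_0n/4,\ \epsilon\pi_0n]$. Consider the $B$-periodic sequence

$$
g_j=e\big(\lfloor M_0j/B\rfloor/M_0\big)=\sum_{|h|<B/2}c_h\,e(hj/B).
$$

Its variation over a period is at most $2\pi$, so summation by parts gives $|c_h|\le2/|h|$ for $h\neq0$. Also $|c_0|\le M_0/B$.

Our candidates are the vectors $v^{(k)}=(g_{kj})_{0\le j<n}$, where $k$ is a prime with $H<k<B/(2H)$. For large $N$, there are at least $\sqrt B$ of them. The products $hk$ with $1\le h\le H$ are distinct integers in $(0,B/2)$.

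Cut the support of $s''$ into $J\le N/B=o(\log N)$ blocks of $B$ consecutive chips and a remainder of fewer than $B$ chips. For a block $b$, put
$$S_b(m)=B^{-1/2}\sum_{j\in b}s_j\,e(-mj/B).$$
Let $E_{b,k}$ be the event that $|S_b(hk)|^2\le\epsilon\sqrt{|h|}$ for $1\le|h|\le H$, and let $E_k=\bigcap_bE_{b,k}$.

We first show that many of the events $E_k$ occur. For $M\ge3$, the real and imaginary parts of the variables $\sqrt2S_b(hk)$, over $1\le|h|\le H$ and all candidates $k$, are orthonormal. For $M=2$, this holds for $h>0$, and negative $h$ give the conjugates. The events $E_{b,k}$ are convex in these variables. For $k\ne k'$, Theorem 2 therefore gives

$$
\mathbb P(E_{b,k})=\pi_1+O_\epsilon(B^{-1/2}),\qquad\mathbb P(E_{b,k}\cap E_{b,k'})=\pi_1^2+O_\epsilon(B^{-1/2}),
$$

where $\pi_1\ge\pi_0$ depends only on $\epsilon$ and $M$. The blocks are independent, so, uniformly in $k\neq k'$,

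$$
\mathbb P(E_k)=(1+o(1))\pi_1^J,\qquad\mathbb P(E_k\cap E_{k'})=(1+o(1))\pi_1^{2J}.
$$

Let $T$ count the events $E_k$ that occur. Since $\pi_1^J=N^{-o(1)}$, we have $\mathbb ET\to\infty$. By Chebyshev's inequality, $T/\mathbb ET\to1$ in probability.

Next we bound the conditional mean of $\|s''\star v^{(k)}\|^2$ given $E_k$. Multiplying a block by $e(1/M_0)$ preserves $E_{b,k}$. Given $E_k$, the blocks are therefore independent and centered, and their mean energies add. The remainder contributes at most $Bn$.

A block $b$ overlaps $v^{(k)}$ completely at $n-B+1$ consecutive lags. At such a lag $l$, its correlation with $v^{(k)}$ is
$$\sqrt B\sum_h\bar c_h\,S_b(hk)\,e(hkl/B).$$
These lags are covered by at most $n/B$ periods. By Parseval's identity, their energy is at most $nB\sum_h|c_h|^2|S_b(hk)|^2$.

On $E_{b,k}$, the terms of this sum with $1\le|h|\le H$ total at most $C\epsilon$. The other terms have unconditional mean at most $8/H+M_0^2/B^2$. There are also at most $2B$ lags of partial overlap, each with unconditional mean energy at most $B$. Conditioning on $E_{b,k}$ multiplies these means by at most $2/\pi_0$. By the choice of $H$ and $B$, each block contributes at most $C\epsilon nB$. Hence

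$$
\mathbb E\big[\|s''\star v^{(k)}\|^2\,\big|\,E_k\big]\le C\epsilon nN .
$$

Consequently, the expected number of $k$ for which $E_k$ occurs and $\|s''\star v^{(k)}\|^2>\sqrt\epsilon\,nN$ is at most $C\sqrt\epsilon\,\mathbb ET$. With probability at least $1-C\sqrt\epsilon-o(1)$, this number is below $\frac12\mathbb ET$ while $T$ is above it. Then some candidate satisfies $\|s''\star v^{(k)}\|^2\le\sqrt\epsilon\,nN$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

*2) Proof of Theorem 3(b):* The upper bound follows from (a). For the lower bound, let $A$ attain (3) with $p\in[\frac12,\frac23]$. Put $c=\mathbb E[s_0\mid s_0\notin A]$, so that $(1-p)|c|^2=\eta p$. Let $n=\lfloor(K-K^{2/3})/p\rfloor$, and take $v$ from Lemma 7. For $0\le j<n$, define

$$
r_j=\begin{cases}s_j,&s_j\bar v_j\in A,\\ c\,v_j,&\text{otherwise},\end{cases}\qquad\qquad x=r-cv .
$$

Given $s''$, the variables $s_j\bar v_j$ are independent and uniform on $\mathcal A_M$. Conditionally, therefore,

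$$
\mathbb Er_j=0,\qquad\mathbb E|r_j|^2=\mathbb E[s_j\bar x_j]=p+(1-p)|c|^2=p(1+\eta).
$$

Moreover, $x_j\ne0$ only if $s_j\bar v_j\in A$. By Chebyshev's inequality, with probability tending to one, $x$ is $K$-sparse and

$$
\langle s,x\rangle=(1+\eta+o(1))K,\qquad\|r\|^2=(1+\eta+o(1))K . \tag{17}
$$

We now estimate the three terms of

$$
s\star x=s''\star r-\bar c\,(s''\star v)+s'\star x .
$$

Let $\gamma''$ be the autocorrelation of $s''$. The first term satisfies

$$
\|s''\star r\|^2=(N-n)\|r\|^2+\sum_{j\ne j'}\gamma''(j-j')\,\bar r_jr_{j'} .
$$

Given $s''$, the last sum has second moment at most $2n\sum_{0<|l|<n}|\gamma''(l)|^2$. This bound has mean at most $4n^2N$, so the sum is $o(nN)$ in probability.

The second term has energy $o(nN)$ in probability by Lemma 7.

For the third term, fix $l\ne0$. The summands $s'_{j+l}\bar x_j$ are conditionally orthogonal. Indeed, in a product of two different summands, the largest index (if $l>0$) or the smallest index (if $l<0$) occurs only once, and it belongs to a centered chip. Since $|x_j|\le2$, each nonzero lag has mean energy at most $4n$, and lag zero has energy at most $4n^2$. Hence $\mathbb E\|s'\star x\|^2\le12n^2=o(nN)$.

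It follows that $\|s\star x\|^2=(1+\eta+o(1))KN$ in probability. With (4) and (17), this gives $\rho_s(K)\ge1+\eta-o(1)$. For large $N$ we have $K\le n\le2K$. So the support of $x$ can be enlarged to exactly $K$ positions within a spread $L\le2K$.

Finally, apply Lemma 7 with $n=K$. Since $v$ is independent of $s'$, we have $\mathbb E\|s'\star v\|^2=K^2=o(KN)$. For $K$ consecutive delays, therefore,
$$\lambda_{\min}(\mathbf\Phi)\le\|s\star v\|^2/K=o(N)$$
in probability. ∎

**Remarks:**

1. Some codes must be excluded from (a). For the constant code and $x=(1,-1)$, suitably placed, (4) gives $\rho_s(2)\ge N/4$.

2. By (2), the ultraflat codes of [10], [11] have $\rho_s(K)\le1+o(1)$ for all $K$. Thus $1+\eta_M$ is the exact asymptotic cost of using a random code in the range of (b). For binary codes it is 3 dB.

3. Sampling bounds of order $\mu_0Kb\log b$, with $b=\max(Q,N+L)$ and $\mu_0$ as in Corollary 4, exceed the size of $\mathbf Z$ when $K\gg N/\log N$. In that range, Theorem 3 describes the coherence but does not by itself give recovery from a reduced sampling rate.

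4. For $K$ between $N/(\log N\log\log N)$ and $N/\log N$, we obtain only $1-o(1)\le\rho_s(K)\le1+\eta_M+o(1)$. We have not optimized $C_0$ or the exponent $1/40$, and (1) can be smaller than (6) for short codes or very few targets.

## IV. Summary

For almost every phase-shift-keyed code, the delay subspace of the WS-MIMO data matrix has coherence within an absolute factor of the ideal-autocorrelation bound $1+L/N$, whatever the number and ranges of the targets. For $K\ll N$, that factor is at most $1+\eta_M+o(1)$. It is attained for $N/\log N\ll K\ll N$, where the smallest-eigenvalue bound no longer gives any constant factor. The behavior inside the transition window remains open.
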